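# Differentially Private Multi-Tier Federated Classification: Class-by-Class Minimax Rates, up to Logarithms, for Known Feature Marginals and Constant ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-tier federated learning, privacy noise can be added at the highest trusted node above each device. Existing analyses show how this helps particular algorithms or model families. We determine what the best algorithm can achieve, class by class, in agnostic binary classification. Fix any trust hierarchy holding $n$ records, any class of classifiers on a finite domain that is closed under negation, a constant $\epsilon\le1$, and $0<\delta\le 1/n$. Suppose that each subnet's feature marginal is at most a constant multiple of a public distribution. We characterize the minimax excess error under $(\epsilon,\delta)$-differential privacy, up to factors polylogarithmic in $n$, $1/\delta$, and the sizes of the class and domain. The formula splits each classifier into a linear part, whose error averages across trusted subnets, and a residual, whose error does not. The lower bound allows arbitrary interaction, and the matching protocol makes one upward pass. In balanced networks, trusting one more tier of fan-out $k$ therefore improves the optimal error by at most $\sqrt k$, up to the same factors. For linear classifiers on a fine grid in fixed dimension $d\ge2$, with subnets of $s$ records and $n\le s^d$, the rate is $\tilde\Theta(n^{-1/2}+s^{-1/2}n^{-1/(2d)})$, even when the marginals are unknown.

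**Index Terms:** Federated learning, differential privacy, hierarchical networks, agnostic learning, minimax lower bounds.

## I. Introduction

Federated learning (FL) trains a model on data held by many devices, and differential privacy (DP) limits what the exchanged messages reveal about any record. The cost of DP depends on who is trusted. A trusted curator can learn any finite class with a number of samples logarithmic in its size. Devices that trust nobody may need exponentially more [7].

Edge and fog networks lie between these extremes, because a device may trust some of the aggregators above it. Lin, Chen, Han and Brinton [1] formalize this setting and analyze a noisy gradient method for it, M²FDP. In their bound, a trusted layer of fan-out $k$ divides the noise variance by $k^2$, and an untrusted intermediate layer divides it by $k$. This suggests a general law: with $N$ trusted subnets of $s$ records each, the error due to privacy should scale as $1/(s\sqrt N)$.

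The bound in [1] concerns the gradient norm of one algorithm, and it has no converse. A network designer would like to know the best test error that any algorithm can reach. Two obstacles arise:

- *Trusted nodes can do more than average.* They can run selection or synthetic-data algorithms, which are far more accurate than noise addition on rich classes. A converse must account for all such computations, combined over any number of rounds.
- *The answer depends on the model.* Some classes benefit from every additional subnet, and others do not. A worst-case rate cannot tell them apart.

We therefore ask:

1. *Given a hypothesis class and a trust hierarchy, what is the smallest achievable excess error, and which protocol achieves it?*
2. *How much is gained by trusting another tier, and how much by adding subnets?*

### A. Related Work

Trusted intermediate aggregators were studied in [2] and extended to arbitrary depth in [1]. With the trusted subnets regarded as silos, minimax results are known for specific families. These include convex losses [3], nonparametric regression [4], parametric estimation [5], and contaminated mean estimation [6]. For Lipschitz convex losses the privacy term does scale as $1/(s\sqrt N)$ [3]. Separations for particular tasks are known in other intermediate trust models [9], [10].

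The closest class-by-class results concern the local model, where $s=1$. The equivalence with statistical queries [7] determines sample complexity up to polynomial factors. Edmonds, Nikolov and Ullman [8] give a much sharper characterization of agnostic learning through an approximate factorization norm. Their theorem is distribution-free and applies to non-interactive local protocols. Ours fixes the marginals, but allows arbitrary subnet sizes and arbitrary interaction, so neither contains the other. We know of no earlier characterization of this precision between the local and central models.

Several tools are borrowed:

- Pairing a factorization mechanism with a dual hard instance follows [8].
- Our protocol uses the relative-error algorithm of Ghazi et al. [11], who also reduce real-valued queries to level sets.
- Bounding a private channel by a quadratic form is standard for a single record [12], [13], and Fisher-information bounds for whole silos appear in [4].
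- Lemma 3 is Jayram's inequality [14], used for distributed estimation in [15].
- The geometric arguments draw on discrepancy theory [17] and on private halfspace counting in the central model [16].

The main new step is Lemma 2. It shows that one feature map controls an arbitrary private computation on $s$ records throughout a neighborhood of radius about $s^{-1/2}$. This is also the radius at which the algorithm of [11] takes over.

### B. Outline and Summary of Contributions

- We define a quantity $\Phi$ from the class, the reference marginals and the hierarchy, and give a one-pass protocol built on it (Secs. II and III).
- For constant $\epsilon$ and marginals bounded by constant multiples of the references, we prove that $\Phi$ plus the sampling error is the minimax excess error, up to polylogarithmic factors (Theorem 1). In the fully interactive local model this holds for all $\epsilon\le1$.
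- In balanced networks we show that the per-tier gain found in [1] is the largest that $\Phi$ allows for any class. The gain from adding subnets can be absent over a wide range (Corollary 1).
- We compute the rate for linear classifiers in fixed dimension, and remove the assumption on the marginals when $n\le s^d$ (Theorem 2).

Complete proofs are in the Appendix.

## II. Preliminaries and System Model

We write $|v|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

### A. Differential Privacy

**Definition 1.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in A]\le e^\epsilon\Pr[M(S')\in A]+\delta$ for every event $A$ and all datasets $S,S'$ that differ by the replacement of one record.

We use post-processing, adaptive composition and the Gaussian mechanism [18]. In particular, for $\epsilon\le1$, the mean of $s$ vectors in the unit ball can be released with $(\epsilon/2,\delta/2)$-DP by adding Gaussian noise of standard deviation $6\sqrt{\ln(3/\delta)}/(\epsilon s)$ to each coordinate. We also use the following result, stated with its logarithmic factors merged.

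**Proposition 1** ([11, Theorem 3.1]). *Let $\mathcal E$ be a family of subsets of a finite set $\mathcal Z$. Let $0<\epsilon\le1$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. There is an $(\epsilon,\delta)$-DP algorithm on $s$ records whose outputs satisfy, with probability at least $1-\beta$,*
$$|\tilde p_E-p_E|\le \zeta p_E+\frac{C}{\zeta\epsilon s}\ln^C\frac{2s|\mathcal Z||\mathcal E|}{\zeta\epsilon\delta\beta}\qquad\text{for all }E\in\mathcal E,$$
*where $p_E$ is the fraction of records in $E$.*

### B. Multi-Tier Network System Model

**System architecture.** The network is a rooted tree, with the cloud at the root and the devices at the leaves. As in [1], the cloud is untrusted, and so is every ancestor of an untrusted node. We call the maximal trusted subtrees *subnets*. A device with an untrusted parent is a subnet by itself. There are $N$ subnets, subnet $i$ holds $s_i\ge1$ records, and $n=\sum_is_i\ge2$. Their roots may lie at different tiers.

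**Threat model.** A protocol may use any finite number of rounds and any local computation. Messages take countably many values. Nodes have independent private randomness, and different subnets have no pre-shared secrets. Communication within a subnet is protected.

The *transcript* $\omega$ consists of the output and all messages sent or received by untrusted nodes. A protocol is *private* if $\omega$ is an $(\epsilon,\delta)$-DP function of the records. Whether a subnet behaves consistently with a given $\omega$ depends only on its own data $S_i$ and its own randomness. Hence there are nonnegative functions $\pi_i$ such that
$$\Pr[\omega\mid S_1,\dots,S_N]=\pi_0(\omega)\prod_{i=1}^N\pi_i(\omega,S_i).\tag{1}$$

### C. Machine Learning Model

Let $\mathcal X$ be finite, and let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ be nonempty and closed under negation. All records are independent, and those of subnet $i$ have an unknown law $P_i$ on $\mathcal X\times\{\pm1\}$. Given aggregation weights $\rho_i>0$ that sum to one, the global error of a classifier is
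$$R(f)=\sum_i\rho_i\,P_i\big(f(x)\ne y\big).$$

**Assumption 1.** There are public distributions $D_i$ on $\mathcal X$ and a number $\kappa\ge1$ such that the $\mathcal X$-marginal of $P_i$ is pointwise at most $\kappa D_i$.

The conditional laws of the labels are unrestricted and may differ across subnets. The *minimax excess error* $\alpha^*$ is the infimum of those $\alpha\ge0$ for which some private protocol outputs a classifier $\hat f$ with
$$\Pr\Big[R(\hat f)\le\min_{f\in\mathcal F}R(f)+\alpha\Big]\ge\frac23$$
whenever Assumption 1 holds. The output need not belong to $\mathcal F$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/n$, and we put
$$\sigma=\Big(\sum_i\rho_i^2/s_i\Big)^{1/2},\qquad \ell=\ln\frac{n|\mathcal F||\mathcal X|}{\epsilon\delta}.$$
Here $\sigma\ge n^{-1/2}$ is the scale of the sampling error.

## III. Proposed Methodology

### A. Splitting the Classifiers

A *feature map* $\psi$ is a map from $\mathcal X$ into the unit ball of a Euclidean space. Subnet $i$ will use one feature map $\psi_i$ for the whole class, and will write each $f$ as a linear part $\langle v_i,\psi_i\rangle$ plus a residual. Residuals are measured by
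$$\|r\|_{D,s}=\min_{r=r'+r''}\Big\{\frac{\|r'\|_{L^2(D)}}{\sqrt s}+\|r''\|_{L^1(D)}\Big\}.$$
The cost of the best split of $f$ is
$$V(f;\psi_1,\dots,\psi_N)=\inf_{v_1,\dots,v_N}\Bigg\{\underbrace{\frac1\epsilon\Big(\sum_i\frac{\rho_i^2|v_i|^2}{s_i^2}\Big)^{1/2}}_{(a)}+\underbrace{\sum_i\rho_i\big\|f-\langle v_i,\psi_i\rangle\big\|_{D_i,s_i}}_{(b)}\Bigg\},\tag{2}$$
and the cost of the class is
$$\Phi=\inf_{\psi_1,\dots,\psi_N}\ \max_{f\in\mathcal F}\ V(f;\psi_1,\dots,\psi_N).\tag{3}$$

### B. DP Mechanisms

Linear parts are released by the Gaussian mechanism. Residuals are released through their level sets, using the following consequence of Proposition 1.

**Lemma 1.** *There is $\Lambda=C\ell^C\ge36$ with the following property. For every $s\le n$ and every family of at most $2|\mathcal F|^2|\mathcal X|$ subsets of $\mathcal X\times\{\pm1\}$, there is an $(\epsilon/2,\delta/2)$-DP algorithm on $s$ records whose outputs satisfy, with probability at least $1-1/(10n)$,*
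$$0\le p_E-\hat p_E\le\min\Big\{p_E,\ \sqrt{\Lambda p_E/(\epsilon s)}\Big\}\qquad\text{for every }E\text{ in the family}.$$

### C. Training and Aggregation

Before seeing any data, choose feature maps $\psi_i$ and vectors $v_{i,f}$ so that $(a)+(b)\le\sigma+\Phi$ for every $f$. Let $r_{i,f}=f-\langle v_{i,f},\psi_i\rangle$, and define
$$E^\pm_{i,f}(u)=\{(x,y):\pm y\,r_{i,f}(x)>u\},\qquad U_{i,f}=\{u>0: D_i(|r_{i,f}|>u)\ge1/s_i\}.$$

**Algorithm 1.** The root of each subnet $i$ collects the subnet's records and performs steps 1–3.

1. Compute the empirical mean of $y\,\psi_i(x)$, and add the Gaussian noise of Sec. II-A to obtain $z_i$.
2. Apply Lemma 1 to the sets $E^\pm_{i,f}(u)$ with $f\in\mathcal F$ and $u\in U_{i,f}$. At most $2|\mathcal F||\mathcal X|$ of these are distinct.
3. For each $f$, send upward the following number, rounded to a multiple of $1/n$:
$$T_i(f)=\langle v_{i,f},z_i\rangle+\int_{U_{i,f}}\Big(\hat p_{E^+_{i,f}(u)}-\hat p_{E^-_{i,f}(u)}\Big)\,du.$$
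4. The untrusted nodes forward weighted sums. The cloud outputs an $f\in\mathcal F$ that maximizes $\sum_i\rho_iT_i(f)$.

Each record enters two $(\epsilon/2,\delta/2)$-DP mechanisms, and everything else is post-processing. The protocol is therefore private.

## IV. Minimax Analysis

### A. Analysis Quantities

Let $\mu=\min\{\epsilon^{-1/2},\max_i\sqrt{s_i}\}$. This is a constant when $\epsilon$ is constant, and it equals $1$ in the local model. A network is *balanced* if $s_i=s$, $D_i=D$ and $\rho_i=1/N$ for all $i$.

For a distribution $D$, write $\langle g,f\rangle_D=\mathbb E_D[gf]$ and $\|g\|_D^2=\langle g,g\rangle_D$. For $g:\mathcal X\to[-1,1]$, let
$$P_{D,g}(x,y)=D(x)\,\frac{1+y\,g(x)}2 .$$
The Hellinger distance is $H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$.

### B. General Minimax Behavior

**Theorem 1.** *Under Assumption 1, for every trust hierarchy, every finite class $\mathcal F$ closed under negation, $0<\epsilon\le1$ and $0<\delta\le1/n$,*
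$$\max\Big\{\frac\sigma{14},\ \frac{\Phi}{120+2\ln n}\Big\}\ \le\ \alpha^*\ \le\ C\kappa\mu\,\ell^C\,(\sigma+\Phi).$$
*The lower bound holds for all interactive protocols, even when the marginals are exactly $D_i$. Algorithm 1 attains the upper bound.*

Term $(a)$ in (2) is the effect analyzed in [1]: independent noises add in quadrature on their way to the cloud. Term $(b)$ is the error of the nonlinear computation at the trusted nodes. It adds linearly, so it does not shrink with the number of subnets. Theorem 1 shows that no protocol avoids this.

For constant $\epsilon$ and $\kappa$, it follows that one global aggregation is enough, and that untrusted tiers need only add their inputs. Further rounds gain at most a polylogarithmic factor.

**Special cases.** If $N=1$, taking $v_1=0$ gives $\Phi\le\sigma$, and the central rate is recovered. If every $s_i=1$, then $\|\cdot\|_{D,1}$ is the $L^1(D)$ norm and $\mu=1$. The theorem then characterizes fully interactive, locally private agnostic learning under known marginals for every $\epsilon\le1$.

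**Corollary 1.** *In a balanced network,*
$$\Phi=\Phi(N,s)=\inf_\psi\max_{f\in\mathcal F}\inf_v\Big\{\frac{|v|}{\epsilon s\sqrt N}+\|f-\langle v,\psi\rangle\|_{D,s}\Big\},\tag{4}$$
*and the lower bound of Theorem 1 holds even if $P_1=\dots=P_N$ is promised. Moreover:*

1. *If one more tier of fan-out $k$ becomes trusted, then $\sigma$ is unchanged and*
$$\Phi(N,s)/\sqrt k\ \le\ \Phi(N/k,ks)\ \le\ \Phi(N,s).$$
2. *If $\mathcal F$ consists of $m$ classifiers that are orthogonal under $D$, together with their negations, then*
$$\Phi(N,s)=\min\Big\{\frac1{\sqrt s},\ \frac{\sqrt m}{\epsilon s\sqrt N}\Big\}.$$

The factor $\sqrt k$ is the unsquared form of the per-tier gain in [1]. Part 1 says that no class gains more, and the classes in part 2, such as parities, gain exactly this much. For those classes, $\Phi$ does not depend on $N$ at all until $N$ reaches $m/(\epsilon^2s)$.

### C. Proof Sketch and Key Intermediate Results

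The upper bound follows from Lemma 1 and concentration. For the lower bound, we run a given protocol on uniformly random labels and extract one feature map from each subnet.

**Lemma 2.** *Let $M$ be an $(\epsilon,\delta)$-DP mechanism on $s$ records, with countable range and $\epsilon\le1$. Fix $D$, and let $Q_g$ be the output law of $M$ on i.i.d. records from $P_{D,g}$. There is a feature map $\psi$, depending only on $M$ and $D$, such that*
$$H^2(Q_g,Q_0)\le4s^2\Big[e\,\epsilon^2\big|\mathbb E_D[g\psi]\big|^2+\big(\delta+e^{2-1/\lambda}\big)\|g\|_D^2\Big]$$
*whenever $0<\lambda\le1/2$, $\|g\|_\infty\le\lambda$ and $s\|g\|_D^2\le\lambda^2$.*

In other words, when a signal is too weak for a subnet to detect alone, the subnet reveals essentially no more about it than a noisy average of $y\,\psi(x)$ would. The next lemma combines the subnets in the presence of interaction.

**Lemma 3** (Jayram [14]). *Fix a protocol and functions $g_1,\dots,g_N$ with values in $[-1,1]$. For $A\subseteq\{1,\dots,N\}$, let $Q_A$ be the transcript law when $P_i=P_{D_i,g_i}$ for $i\in A$ and $P_i=P_{D_i,0}$ otherwise. Then*
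$$H^2(Q_{\{1,\dots,N\}},Q_\emptyset)\le4\sum_iH^2(Q_{\{i\}},Q_\emptyset).$$

Finally, duality supplies a signal that is weak in every subnet and hard to see through the extracted features, but is correlated with some classifier.

**Lemma 4.** *$V(f;\psi_1,\dots,\psi_N)$ equals the maximum of $\sum_i\rho_i\langle g_i,f\rangle_{D_i}$ subject to*
$$\|g_i\|_\infty\le1,\qquad s_i\|g_i\|_{D_i}^2\le1\quad(1\le i\le N),\qquad\epsilon^2\sum_is_i^2\big|\mathbb E_{D_i}[g_i\psi_i]\big|^2\le1.\tag{5}$$

After scaling by about $1/\ln n$, this signal cannot be distinguished from its negative. An accurate learner would have to distinguish them.

## V. Application to Linear Classifiers

Fix $d\ge2$. Let $\mathcal X$ be the set of centers of the $W^d$ congruent subcubes of $[0,1]^d$. Let $\mathcal F$ consist of the classifiers given by affine hyperplanes that avoid $\mathcal X$. In this section and in Appendix D, constants may depend on $d$, $\epsilon$ and $\kappa$, and $\tilde O$ hides powers of $\ln(nW/\delta)$.

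**Theorem 2.** *Consider $N$ equally weighted subnets of $s$ records, with fixed $\epsilon\in(0,1]$ and $0<\delta\le1/n$. Let $W\ge C_dn$ for a sufficiently large constant $C_d$, and put*
$$\mathcal R=n^{-1/2}+\min\Big\{s^{-1/2}n^{-1/(2d)},\ (sn)^{-1/(d+1)}\Big\}.$$

1. *For the uniform marginal, $\alpha^*\ge c\,\mathcal R/\ln n$, even when all $P_i$ are equal.*
2. *For every common reference marginal $D$, $\alpha^*=\tilde O(\mathcal R)$.*
3. *If $n\le s^d$, the first term in the minimum is the smaller. In that case a private one-pass protocol has excess error $\tilde O(\mathcal R)$ with probability at least $2/3$ for arbitrary $P_1,\dots,P_N$, without Assumption 1.*

For $s^{1/(d-1)}\le N\le s^{d-1}$, the optimal error thus decreases as $N^{-1/(2d)}$, compared with $N^{-1/2}$ for convex losses. Up to logarithms, the non-private rate $n^{-1/2}$ is attainable exactly when $s\gtrsim n^{1-1/d}$. For a Lipschitz convex loss in fixed dimension, subnets of logarithmic size suffice [3]. Classification therefore requires trust much higher in the hierarchy than its convex surrogates do.

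## VI. Conclusion and Future Work

For constant $\epsilon$ and marginals bounded by constant multiples of public distributions, the single quantity $\sigma+\Phi$ determines the optimal error of private multi-tier classification up to polylogarithmic factors. It covers every trust hierarchy and every finite class closed under negation.

Three limitations remain. We removed the assumption on the marginals only for linear classifiers with $n\le s^d$. For vanishing $\epsilon$ and large subnets, the bounds differ by a further factor of up to $\epsilon^{-1/2}$. Finally, the gap is polynomial in $\ln|\mathcal F|$ and $\ln|\mathcal X|$, and messages have $|\mathcal F|$ entries, so the result is neither sharp in the number of model parameters nor a practical training method.

## Appendix

### A. Preliminaries and Outline

The distance $H$ bounds total variation from above and does not increase under processing. Its square is at most the $\chi^2$-divergence and is subadditive over product measures. For a protocol and $\mathbf g=(g_1,\dots,g_N)$, let $Q_{\mathbf g}$ denote the transcript law when $P_i=P_{D_i,g_i}$ for all $i$.

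**Fact 1.** *Suppose that a protocol achieves excess error $\alpha$ with probability at least $2/3$ under both $\mathbf g$ and $-\mathbf g$, and that $H(Q_{\pm\mathbf g},Q_{\mathbf 0})<1/6$ for both signs. Then $\alpha\ge\frac12\sum_i\rho_i\langle g_i,f\rangle_{D_i}$ for every $f\in\mathcal F$.*

*Proof.* Put $G(\varphi)=\sum_i\rho_i\langle g_i,\varphi\rangle_{D_i}$. Under $\pm\mathbf g$, a classifier $\varphi$ has error $(1\mp G(\varphi))/2$. Suppose $\alpha<G(f)/2$. Comparing with $f$ shows that a successful output under $\mathbf g$ has $G(\hat f)>0$. Comparing with $-f$ shows that a successful output under $-\mathbf g$ has $G(\hat f)<0$. So $Q_{\mathbf g}$ and $Q_{-\mathbf g}$ are at total variation distance at least $1/3$. This contradicts the triangle inequality for $H$. ∎

Appendix B proves Theorem 1 and Corollary 1, Appendix C proves the lemmas, and Appendix D proves Theorem 2.

### B. Proofs of Theorem 1 and Corollary 1

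**Lower bound in terms of $\sigma$.** Fix $f\in\mathcal F$, and let $g_i=\theta_if$ with $\theta_i=\rho_i/(7s_i\sigma)\le1/7$. The $\chi^2$-divergence of $P_{D_i,\pm g_i}$ from $P_{D_i,0}$ is $\theta_i^2$. Hence $H^2(Q_{\pm\mathbf g},Q_{\mathbf 0})\le\sum_is_i\theta_i^2=1/49$. Since $\sum_i\rho_i\theta_i=\sigma/7$, Fact 1 gives $\alpha^*\ge\sigma/14$.

**Lower bound in terms of $\Phi$.** Fix a private protocol that achieves excess error $\alpha$. Let $M_i$ map $S_i$ to the transcript, with the records of each other subnet $j$ drawn from $P_{D_j,0}$. This is a mixture of $(\epsilon,\delta)$-DP mechanisms, so it is $(\epsilon,\delta)$-DP. Let $\psi_i$ be the feature map that Lemma 2 gives for $M_i$ and $D_i$.

By (3) and Lemma 4, there are $f\in\mathcal F$ and $\mathbf g$ satisfying (5) such that $\sum_i\rho_i\langle g_i,f\rangle_{D_i}\ge\Phi$. Set $\lambda=1/(60+\ln n)$, so that $\delta+e^{2-1/\lambda}\le2/n$. Lemmas 3 and 2 give
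$$H^2(Q_{\pm\lambda\mathbf g},Q_{\mathbf 0})\le16\lambda^2\sum_i\Big[e\,\epsilon^2s_i^2\big|\mathbb E_{D_i}[g_i\psi_i]\big|^2+\frac{2s_i}{n}\Big]\le16(e+2)\lambda^2<\frac1{36}.$$
Fact 1 now gives $\alpha\ge\lambda\Phi/2$.

**Upper bound.** Put $B=\sigma+\Phi$. We show that with probability at least $2/3$,
$$\max_{f\in\mathcal F}\Big|\sum_i\rho_i\big(T_i(f)-\mathbb E_{P_i}[yf(x)]\big)\Big|\le C\kappa\mu\ell^CB.\tag{6}$$
This suffices because $\sum_i\rho_i\mathbb E_{P_i}[yf(x)]=1-2R(f)$. Rounding contributes at most $1/n\le B$. We bound the three other sources of error, dropping the index $f$.

*Gaussian noise.* For each $f$, the total noise is Gaussian with standard deviation at most $6\sqrt{\ln(3/\delta)}\,B$, by the bound on term $(a)$. With probability at least $0.95$, its magnitude is at most $C\ell B$ for all $f$.

*Sampling error of the linear parts.* Let $h_i=\langle v_i,\psi_i\rangle$, and let $r_i=r_i'+r_i''$ attain $\|r_i\|_{D_i,s_i}$. A record of subnet $i$ contributes $\rho_i\,y\,h_i(x)/s_i$, whose magnitude is at most $\rho_i|v_i|/s_i\le B$.

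At points where $|r_i''|\le1+|r_i'|$, we have $|h_i|\le2(1+|r_i'|)$. At all other points, $|h_i|\le\min\{2|r_i''|,|v_i|\}$. Therefore, pointwise,
$$h_i^2\le8+8(r_i')^2+2|v_i||r_i''|.$$
The total variance of the contributions is thus at most
$$\kappa\sum_i\frac{\rho_i^2}{s_i}\|h_i\|_{D_i}^2\le\kappa\Big[8\sigma^2+8\Big(\sum_i\frac{\rho_i\|r_i'\|_{D_i}}{\sqrt{s_i}}\Big)^2+2B\sum_i\rho_i\|r_i''\|_{L^1(D_i)}\Big]\le18\kappa B^2.$$
By Bernstein's inequality and a union bound, with probability at least $0.95$ this error is at most $C\kappa\ell B$ for all $f$.

*Residuals.* Write $q(u)=D_i(|r_i|>u)$. We have
$$\mathbb E_{P_i}[y\,r_i(x)]=\int_0^\infty\big(P_i(E_i^+(u))-P_i(E_i^-(u))\big)\,du,\qquad P_i(E_i^\pm(u))\le\kappa q(u).$$
A level with $q(u)<1/s_i$ is omitted by the algorithm, which causes an error of at most $\kappa q(u)$ in the integrand.

Now let $E$ be a queried set, at a level with $q=q(u)\ge1/s_i$. By Bernstein's inequality, with probability at least $0.95$, all queried sets of all subnets satisfy
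$$|p_E-P_i(E)|\le C\big(\sqrt{\kappa q\ell/s_i}+\ell/s_i\big)\le C\kappa\ell\sqrt{q/s_i}.$$
In particular $p_E\le C\kappa\ell q$. With probability at least $0.9$, the conclusion of Lemma 1 holds in every subnet. Since $p_E\le\sqrt{p_E}$, it implies $|\hat p_E-p_E|\le\mu\sqrt{\Lambda p_E/s_i}$. The residual error of subnet $i$ is therefore at most
$$C\kappa\mu\ell\sqrt\Lambda\int_0^\infty\min\Big\{q(u),\sqrt{q(u)/s_i}\Big\}\,du.$$

The function $q\mapsto\min\{q,\sqrt{q/s_i}\}$ is increasing and subadditive, and
$$q(u)\le D_i(|r_i'|>u/2)+D_i(|r_i''|>u/2).$$
The second summand contributes at most $2\|r_i''\|_{L^1(D_i)}$ to the integral. Let $w=\|r_i'\|_{D_i}$. By Chebyshev's inequality, the first contributes at most
$$2\Big(\int_0^w\frac{du}{\sqrt{s_i}}+\int_w^{w\sqrt{s_i}}\frac{w\,du}{u\sqrt{s_i}}+\int_{w\sqrt{s_i}}^\infty\frac{w^2\,du}{u^2}\Big)=(4+\ln s_i)\frac w{\sqrt{s_i}}.$$
So the integral is at most $(4+\ln s_i)\|r_i\|_{D_i,s_i}$. Summing with weights $\rho_i$ and using the bound on term $(b)$ gives a total residual error of at most $C\kappa\mu\ell^CB$.

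The failure probabilities sum to at most $1/4$, which proves (6). ∎

**Proof of Corollary 1.** Taking all $\psi_i$ equal and all $v_i$ equal shows that $\Phi$ is at most the right side of (4). Conversely, given $\psi_1,\dots,\psi_N$, let $\psi=N^{-1/2}(\psi_1,\dots,\psi_N)$, which is a feature map. The proof of Lemma 4 works for every $\epsilon>0$. Applied to one subnet with $\epsilon\sqrt N$ in place of $\epsilon$, it shows that the inner infimum in (4) equals
$$\max\Big\{\langle g,f\rangle_D:\ \|g\|_\infty\le1,\ \ s\|g\|_D^2\le1,\ \ \epsilon^2s^2N\big|\mathbb E_D[g\psi]\big|^2\le1\Big\}.\tag{7}$$
If $g$ is feasible in (7), then $(g,\dots,g)$ satisfies (5). This proves (4). It also shows that the lower bound in terms of $\Phi$ can use equal $g_i$. The lower bound in terms of $\sigma$ already does.

For part 1, replacing $(N,s)$ by $(N/k,ks)$ leaves $\sigma=n^{-1/2}$ unchanged and divides the coefficient of $|v|$ in (4) by $\sqrt k$. Also $\|r\|_{D,s}/\sqrt k\le\|r\|_{D,ks}\le\|r\|_{D,s}$. The claim follows.

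For part 2, call the classifiers $\chi_1,\dots,\chi_m$ and the claimed value $\theta$. Take $\psi=m^{-1/2}(\chi_1,\dots,\chi_m)$. Using either $v=0$ or an exact representation with $|v|=\sqrt m$ gives $\Phi\le\theta$. For an arbitrary $\psi$, Bessel's inequality gives $\sum_j|\mathbb E_D[\chi_j\psi]|^2\le1$. So $g=\theta\chi_j$ is feasible in (7) for some $j$, and $\Phi\ge\theta$. ∎

### C. Proofs of Lemmas

**Proof of Lemma 1.** Run the algorithm of Proposition 1 for each $\zeta=2^{-j}$ with $2\le j\le\lceil\log_2s\rceil+2$. Divide the privacy budget and the failure probability evenly among the runs. For $\Lambda=C\ell^C$ large enough, and $b=\Lambda/(36\epsilon s)\ge1/s$, with the required probability every run and every set satisfy $|\tilde p_\zeta-p|\le\zeta p+b/\zeta$. Output
$$\hat p=\max\Big\{0,\ \max_\zeta\frac{\tilde p_\zeta-b/\zeta}{1+\zeta}\Big\}.$$
Then $0\le\hat p\le p$, and $p-\hat p\le2\zeta p+2b/\zeta$ for every $\zeta$ used.

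If $p\ge16b$, one of these $\zeta$ lies in $(\frac12\sqrt{b/p},\sqrt{b/p}\,]$, and so $p-\hat p\le6\sqrt{bp}$. If $p<16b$, then $p-\hat p\le p\le4\sqrt{bp}$. Finally, $6\sqrt{bp}=\sqrt{\Lambda p/(\epsilon s)}$. ∎

**Proof of Lemma 2.** Write $P_t=P_{D,tg}$ for $t\in[0,1]$. Expectations over a record $\xi=(x,y)$ are taken under $P_0$.

*Step 1: the feature map.* Fix a position $j$ and the other $s-1$ records $z$. Let $M_\omega(\xi)$ be the probability of output $\omega$ when $\xi$ is placed at position $j$, and let $m_\omega=\mathbb E_\xi M_\omega(\xi)$. Projecting $M_\omega(\xi)$ onto the interval $[e^{-\epsilon}m_\omega,e^\epsilon m_\omega]$ gives
$$M_\omega(\xi)=m_\omega\big(1+2\epsilon\,\varphi_\omega(\xi)\big)+\Delta_\omega(\xi),$$
where the first term is the projection. Since $e^\epsilon-1\le2\epsilon$, we have $|\varphi_\omega|\le1$. If $m_\omega=0$, set $\varphi_\omega=0$.

Averaging the DP inequality over the replacement record gives
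$$\sum_\omega\big(M_\omega(\xi)-e^\epsilon m_\omega\big)_+\le\delta,\qquad\sum_\omega\big(e^{-\epsilon}m_\omega-M_\omega(\xi)\big)_+\le\delta .$$
Also $|\Delta_\omega|\le|M_\omega-m_\omega|$. Hence
$$\sum_\omega|\Delta_\omega(\xi)|\le2\delta\quad\text{for all }\xi,\qquad\mathbb E_\xi|\Delta_\omega(\xi)|\le2m_\omega\quad\text{for all }\omega.\tag{8}$$
Let $\bar\varphi_\omega(x)=\frac12(\varphi_\omega(x,1)-\varphi_\omega(x,-1))$. All these objects depend on $(j,z)$, but not on $g$. Define
$$\mathcal K(x,x')=\frac1s\sum_{j=1}^s\mathbb E_{z\sim P_0^{s-1}}\sum_\omega m_\omega\,\bar\varphi_\omega(x)\bar\varphi_\omega(x').$$
This matrix is positive semidefinite and has diagonal entries at most $1$. It is therefore the Gram matrix of a feature map $\psi$. With $k_{j,z}=\sum_\omega m_\omega\langle g,\bar\varphi_\omega\rangle_D^2$, we have
$$0\le k_{j,z}\le\|g\|_D^2,\qquad\frac1s\sum_j\mathbb E_{z\sim P_0^{s-1}}k_{j,z}=\big|\mathbb E_D[g\psi]\big|^2.\tag{9}$$

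*Step 2: one record.* Let $A_\omega=\mathbb E_\xi[y\,g(x)M_\omega(\xi)]$. It vanishes when $m_\omega=0$, and we read $0/0$ as $0$. Since $\mathbb E_\xi[y\,g(x)]=0$,
$$A_\omega=2\epsilon\, m_\omega\langle g,\bar\varphi_\omega\rangle_D+\mathbb E_\xi[y\,g(x)\Delta_\omega(\xi)].$$
By Cauchy–Schwarz and (8), the square of the last term is at most $2m_\omega\mathbb E_\xi[g^2|\Delta_\omega|]$. Using (8) once more,
$$\sum_\omega\frac{A_\omega^2}{m_\omega}\le8\epsilon^2k_{j,z}+8\delta\|g\|_D^2.\tag{10}$$

*Step 3: the other records.* The likelihood ratio of $P_t^{s-1}$ to $P_0^{s-1}$ is $L(z)=\prod_l(1+Y_l)\le\exp(\sum_lY_l)$, where $Y_l=t\,y_l\,g(x_l)$. Under $P_t$ we have $|Y_l|\le\lambda$ and $\mathbb EY_l=\mathbb EY_l^2=t^2\|g\|_D^2\le\lambda^2/s$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{Y_l/\lambda}\le1+2/s$. By Markov's inequality,
$$P_t^{s-1}(L>e)\le P_t^{s-1}\Big(\sum_lY_l>1\Big)\le e^{2-1/\lambda}.$$
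Splitting according to whether $L\le e$, and using (9),
$$\frac1s\sum_j\mathbb E_{z\sim P_t^{s-1}}k_{j,z}\le e\big|\mathbb E_D[g\psi]\big|^2+e^{2-1/\lambda}\|g\|_D^2.\tag{11}$$

*Step 4: integrating along the path.* With $z\sim P_t^{s-1}$, the product rule gives $\partial_tQ_{tg}(\omega)=\sum_j\mathbb E_zA_\omega$. Since $P_t\ge P_0/2$, we also have $Q_{tg}(\omega)\ge\frac12\mathbb E_zm_\omega$ for each $j$. Apply Cauchy–Schwarz over $j$ and then over $z$, followed by (10) and (11):
$$I_t:=\sum_\omega\frac{(\partial_tQ_{tg}(\omega))^2}{Q_{tg}(\omega)}\le2s\sum_j\mathbb E_z\sum_\omega\frac{A_\omega^2}{m_\omega}\le16s^2\Big[e\,\epsilon^2\big|\mathbb E_D[g\psi]\big|^2+\big(\delta+e^{2-1/\lambda}\big)\|g\|_D^2\Big].$$
The support of $Q_{tg}$ does not depend on $t$. Hence
$$H(Q_g,Q_0)\le\int_0^1\big\|\partial_t\sqrt{Q_{tg}}\big\|_2\,dt=\frac12\int_0^1\sqrt{I_t}\,dt,$$
and the lemma follows. ∎

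**Proof of Lemma 3.** We include the argument for completeness. By (1) and the independence of the datasets, disjoint sets $A,A'$ satisfy $Q_AQ_{A'}=Q_{A\cup A'}Q_\emptyset$ pointwise. Since $H^2(Q,Q')=2-2\sum_\omega\sqrt{Q(\omega)Q'(\omega)}$, it follows that $H(Q_A,Q_{A'})=H(Q_{A\cup A'},Q_\emptyset)$.

Take an even number $m$ of disjoint sets $A_1,\dots,A_m$, and put $u_j=\sqrt{Q_{A_j}}-\sqrt{Q_\emptyset}$. Then
$$\sum_{j<j'}H^2(Q_{A_j\cup A_{j'}},Q_\emptyset)=\sum_{j<j'}\|u_j-u_{j'}\|_2^2\le m\sum_j\|u_j\|_2^2.$$
A uniformly random perfect matching contains each pair with probability $1/(m-1)$. So the sets can be merged in pairs while multiplying $\sum_jH^2(Q_{A_j},Q_\emptyset)$ by at most $m/(m-1)$.

Start from the singletons, padded with empty sets until their number is a power of two, and merge until one set remains. The total factor is at most $\prod_{k\ge1}(1-2^{-k})^{-1}<4$. ∎

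**Proof of Lemma 4.** The dual ball of an infimal convolution of two norms is the intersection of their dual balls. Thus
$$\|r\|_{D,s}=\max\big\{\langle g,r\rangle_D:\ \|g\|_\infty\le1,\ s\|g\|_D^2\le1\big\}.$$
Substitute this into (2). The resulting expression is convex in $(v_i)$ and affine in $(g_i)$, and $(g_i)$ ranges over a compact convex set. By the minimax theorem,
$$V=\max_{\mathbf g}\Big\{\sum_i\rho_i\langle g_i,f\rangle_{D_i}+\inf_{(v_i)}\Big[\frac1\epsilon\Big(\sum_i\Big|\frac{\rho_iv_i}{s_i}\Big|^2\Big)^{1/2}-\sum_i\Big\langle\frac{\rho_iv_i}{s_i},\,s_i\,\mathbb E_{D_i}[g_i\psi_i]\Big\rangle\Big]\Big\}.$$
The infimum is $0$ if the last constraint in (5) holds, and $-\infty$ otherwise. ∎

### D. Proof of Theorem 2

Affine halfspaces induce $O(m^d)$ labelings on any $m$ points of $\mathbb R^d$. We use two classical consequences, both in the form given in [17, Ch. 5].

- **Packing** [19]. For any distribution on $\mathcal X$ and any $\eta\in(0,1]$, a subset of $\mathcal F$ whose members pairwise disagree with probability greater than $\eta$ has size at most $C\eta^{-d}$.
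- **Spanning paths** [20]. Any $t$ members of $\mathcal F$ can be ordered as $f_1,\dots,f_t$ so that, for every $x$, the sequence $f_1(x),\dots,f_t(x)$ changes sign at most $Ct^{1-1/d}$ times.

Given such an ordering, let $\varphi_I=\sum_{j\in I}(f_{j+1}-f_j)$ for each dyadic interval $I\subseteq\{1,\dots,t-1\}$. These functions take values in $\{0,\pm2\}$. At any $x$, at most $Ct^{1-1/d}$ intervals of each length have $\varphi_I(x)\ne0$. So the vector $(f_1(x),(\varphi_I(x))_I)$ has squared norm at most $Ct^{1-1/d}\ln(2t)$. Each $f_j$ is a sum of at most $C\ln(2t)$ of its coordinates. After normalizing, we obtain a feature map with
$$f_j=\langle v_j,\psi\rangle,\qquad|v_j|\le Ct^{1/2-1/(2d)}\ln(2t).\tag{12}$$

**Part 1.** Let $D$ be uniform. By Theorem 1 and Corollary 1, it suffices to show the following: for every $\psi$, there is an $f$ for which (7) is at least a constant times the minimum in $\mathcal R$.

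Subtract from the sign function on $[-1,1]$ its $L^2$ projection onto the polynomials of degree less than $d$. Scale the result to have supremum norm $1$, extend it by zero, and call it $\Gamma$. Then $c_d:=\int\Gamma(u)\,\mathrm{sign}(u)\,du>0$. The first $d$ moments of $\Gamma$ vanish, so its Fourier transform satisfies $|\hat\Gamma(\nu)|\le C\min\{1,|\nu|^d\}$. In particular, $|\hat\Gamma(\nu)|^2\le C|\nu|^{d-1}$.

Write $x=(x',x_d)$. For $4\le K\le4n$, $w\in\mathbb R^{d-1}$ and $b\in\mathbb R$, let
$$G_{w,b}(x)=\Gamma\big(K(x_d-\langle w,x'\rangle-b)\big).$$
Let $\varphi\in L^2([0,1]^d)$, extended by zero. The Fourier transform in $b$ of $\int G_{w,b}\,\varphi\,dx$ has modulus $K^{-1}|\hat\Gamma(\nu/K)|\,|\hat\varphi(-\nu w,\nu)|$. Plancherel's theorem and the substitution $\xi=-\nu w$ give
$$\iint\Big|\int G_{w,b}\,\varphi\,dx\Big|^2db\,dw=C\iint\frac{|\hat\Gamma(\nu/K)|^2}{K^2|\nu|^{d-1}}\,|\hat\varphi(\xi,\nu)|^2\,d\xi\,d\nu\le\frac{C\|\varphi\|_2^2}{K^{d+1}}.$$

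Extend $\psi$ to be constant on each subcube, and sum this inequality over its coordinates. By averaging, there is a pair with $\|w\|_\infty\le1/(8d)$ and $|b-\frac12|\le\frac18$, whose hyperplane avoids $\mathcal X$, such that
$$\Big|\int_{[0,1]^d} G_{w,b}\,\psi\,dx\Big|^2\le CK^{-(d+1)}.$$
Let $f(x)=\mathrm{sign}(x_d-\langle w,x'\rangle-b)$ on $\mathcal X$. Let $g$ be $\theta$ times the average of $G_{w,b}$ over each subcube.

For every $x'\in[0,1]^{d-1}$, the support of $G_{w,b}(x',\cdot)$ lies in $[0,1]$. The subcube-wise extension of $f$ agrees with the sign of $x_d-\langle w,x'\rangle-b$ outside a set of volume at most $2/W$. Therefore, if $W\ge32n/c_d$,
$$\|g\|_\infty\le\theta,\qquad\|g\|_D^2\le\frac{2\theta^2}K,\qquad\big|\mathbb E_D[g\psi]\big|^2\le\frac{C\theta^2}{K^{d+1}},\qquad\langle g,f\rangle_D\ge\theta\Big(\frac{c_d}K-\frac4W\Big)\ge\frac{c_d\,\theta}{2K}.$$
Note that $s^2N=sn$. For a small enough constant $c$, each of the following choices makes $g$ feasible in (7).

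- If $n\le s^d$, take $K=4n^{1/d}\le4s$ and $\theta=c\sqrt{K/s}$. The value is at least a constant times $s^{-1/2}n^{-1/(2d)}$.
- If $n>s^d$, take $K=4(sn)^{1/(d+1)}\ge4s$ and $\theta=c$. The value is at least a constant times $(sn)^{-1/(d+1)}$.

This proves part 1.

**Part 2.** Choose a maximal subset of $\mathcal F$ whose members pairwise disagree with $D$-probability greater than $\eta$, and apply (12) to it. Every $f$ disagrees with some member $f^\circ$ with probability at most $\eta$. Hence $\|f-f^\circ\|_{D,s}\le2\min\{\eta,\sqrt{\eta/s}\}$. By (4) and the packing bound,
$$\Phi\le\frac{C\eta^{-(d-1)/2}\ln(2/\eta)}{\sqrt{sn}}+2\min\big\{\eta,\sqrt{\eta/s}\big\}.$$
Take the better of $\eta=n^{-1/d}$ and $\eta=(sn)^{-1/(d+1)}$, and apply Theorem 1.

**Part 3.** Each subnet now chooses its own packing privately. Let $\eta=n^{-1/d}\ge1/s$ and $a=\Lambda/(\epsilon s)$. The subnet proceeds as follows.

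1. Apply Lemma 1 to the sets $\{(x,y):f(x)=y\ne f'(x)\}$ for $f,f'\in\mathcal F$. Call their frequencies $p_{f,f'}$ and the estimates $\hat p_{f,f'}$, setting $\hat p_{f,f}=0$.
2. Choose a maximal set $\mathcal C\subseteq\mathcal F$ whose distinct members satisfy $\hat p_{f,f'}+\hat p_{f',f}>\eta$. For each $f$, choose $f^\circ\in\mathcal C$ with $\hat p_{f,f^\circ}+\hat p_{f^\circ,f}\le\eta$.
3. Using the feature map (12) for $\mathcal C$, compute the noisy mean $z$ as in Algorithm 1.
4. For each $f$, send $\langle v_{f^\circ},z\rangle+2(\hat p_{f,f^\circ}-\hat p_{f^\circ,f})$, rounded to a multiple of $1/n$.

The cloud outputs a maximizer of the average. The feature map depends on the data only through step 1, so the protocol is private by adaptive composition.

Suppose that the conclusion of Lemma 1 holds in every subnet, which has probability at least $0.9$. Since $\hat p\le p$, the members of $\mathcal C$ pairwise disagree on more than an $\eta$ fraction of the subnet's records. Hence $|\mathcal C|\le C\eta^{-d}=Cn$. Given the data and the outputs of step 1, the Gaussian noises are independent across subnets. With probability at least $0.95$, their average has magnitude
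$$\tilde O\big(n^{1/2-1/(2d)}/(s\sqrt N)\big)=\tilde O\big(\sqrt{\eta/s}\big)$$
for all $f$.

Next, $\hat p\le\eta$ and $p-\hat p\le\sqrt{ap}\le(a+p)/2$ together imply $p\le2\eta+a$. The empirical mean of $y(f-f^\circ)(x)$ equals $2(p_{f,f^\circ}-p_{f^\circ,f})$. It is therefore estimated to within $2\sqrt{a(2\eta+a)}$, which is $\tilde O(\sqrt{\eta/s})$ because $\eta\ge1/s$.

Finally, by Hoeffding's inequality, with probability at least $0.95$ every pooled empirical correlation is within $C\sqrt{\ln(2|\mathcal F|)/n}$ of its expectation. Here $\ln|\mathcal F|=O(\ln W)$. Since $\sqrt{\eta/s}=s^{-1/2}n^{-1/(2d)}$, the excess error is $\tilde O(\mathcal R)$ with probability at least $0.8$. ∎
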